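# How long must a sincere ballot be? Sharp bounds for equilibria of multi-winner approval voting with lexicographic tie-breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

An approval ballot is sincere if it approves an initial segment, possibly empty, of the voter's ranking. Suppose that $n$ voters with strict rankings elect $k<m$ of $m$ candidates by approval voting with lexicographic tie-breaking. Lee [10] proved that a pure Nash equilibrium in sincere ballots exists whenever $n>m$.

We determine exactly how far this result can be improved, and how long the equilibrium ballots may have to be. Assume that there are at least three voters and that replacing a committee member by a preferred candidate never lowers a voter's utility. If $n\ge m$, there is always a sincere equilibrium with ballots of length at most $k$. If $n=m-1$, there is still always a sincere equilibrium, but some voter may have to approve all candidates but one. If $n\le m-2$, there may be none. The bounds are sharp for every $k$, even for additive utilities. We also settle the case of two voters.

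Finally, we construct elections which have an equilibrium when voters are lazy but none when they are truth-biased.

## 1. Introduction

This paper concerns elections in which each voter approves a set of candidates and the $k$ candidates with the most approvals form the winning committee. A voter who ranks the candidates strictly has many sincere ballots, one for each place at which she can cut her ranking. One of these is always a best response to the other ballots [10, Theorem 3]. It is a separate question whether all voters can be sincere and best-responding at once.

Lee [10] studies this question as part of an analysis of ballot-length restrictions. Lazy voters, who prefer the shortest of their best responses, may have no pure equilibrium. Truth-biased voters, who prefer a sincere best response, have one provided that the number of voters $n$ exceeds the number of candidates $m$ [10, Theorem 4]. This contrast underlies the conclusion that costless and unrestricted voting is the more stable institution.

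The assumption $n>m$ excludes, for example, a small panel drawing up a shortlist from many applicants. It enters Lee's proof through a pigeonhole argument, and one might hope to remove it. We show that, for three or more voters and any committee size, it can be weakened by exactly two voters.

Our result also identifies the ballot length needed. Let $R^*$ be the least $R$ such that every election with given $n,m,k$ has a sincere equilibrium in ballots of length at most $R$. For $n\ge3$ and $1\le k<m$, with monotone utilities and lexicographic tie-breaking, we obtain the following.

| Number of voters | Sincere equilibrium guaranteed? | $R^*$ |
|---|---|---|
| $n\ge m$ | yes | $k$ |
| $n=m-1$ | yes | $m-1$ |
| $n\le m-2$ | no | $\infty$ |

A limit of $k$ approvals never prevents a voter from best-responding [10, Corollary 1]. The middle row shows that a limit as generous as $m-2$ can nevertheless exclude every sincere equilibrium.

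**Contributions.** First, we prove existence for $n\ge m-1$. The argument shows that a committee can be elected sincerely by a safe margin unless the rankings form one particular cyclic profile, which has an equilibrium of a different kind. Secondly, we give matching constructions, and so determine $R^*$ for all $n$, $m$ and $1\le k<m$ (Theorem 3). Thirdly, we show that the comparison between lazy and truth-biased voters can be reversed when $n\ge 3$, $k\ge n$ and $m\ge k+n+1$ (Theorem 4). The constructions work for all strictly monotone utilities consistent with the stated rankings.

**Outline and structure.** Section 2 discusses earlier work and Section 3 sets out the model. Section 4 constructs sincere equilibria, and Section 5 constructs elections without them. Section 6 treats ballot-length restrictions and lazy voting. The proofs of two lemmas are in the appendix.

## 2. Related literature

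Brams and Sanver [3] describe the outcomes of sincere voting in single-winner approval elections and study their stability. In particular, they show that a Condorcet winner is supported by a strong Nash equilibrium in sincere ballots. Endriss [6] studies when an individual approval voter has a sincere best response, while De Sinopoli et al. [4] show that strategically stable equilibria may involve insincere ballots. Elkind et al. [5] compare lazy and truth-biased voters under plurality voting, where each voter has only one truthful ballot. Laslier and Van der Straeten [9] analyse multi-winner approval voting in large electorates with uncertain scores.

For two voters, one winner and uniformly random tie-breaking, Núñez and Laslier [12] prove that a sincere pure equilibrium exists. Our Lemma 6 is the counterpart for lexicographic tie-breaking, and Theorem 2 shows that this counterpart fails with a third voter or a second seat. Babichenko and Schulman [1] give a two-player example without a sincere pure equilibrium, but for a modified, randomised mechanism.

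The closest work is Lee [10], whose model we use. To our knowledge, $n>m$ is the best previously known condition on the number of voters that guarantees a sincere equilibrium in this model, and no example of non-existence was known. The greedy step in Lemma 3 refines Lee's pigeonhole construction. Our examples are built from Condorcet cycles, which are also the classical obstruction to supermajority equilibria (see Greenberg [7]). A cycle alone does not suffice here, as Lemma 5 shows. Grandi et al. [8] give non-existence examples for a different game, in which all ballots have a prescribed length and voters choose between sincerity and specified manipulations.

## 3. Model

### 3.1 Voters, candidates and preferences

There are $n\ge1$ voters, a set $C$ of $m$ candidates, and $k$ seats, where $1\le k\le m-1$. We write
$$\ell=m-k.$$
Voter $i$ has a strict ranking $\succ_i$ of $C$ and a utility $U_i$ on committees of size $k$.

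**Definition 1** *[Monotone utility].* The utility $U_i$ is *monotone* if
$$U_i\big((W\setminus\{w\})\cup\{d\}\big)\ge U_i(W)\qquad\text{whenever } w\in W,\ d\notin W,\ d\succ_i w .$$
It is *strictly monotone* if all these inequalities are strict.

Utilities are assumed monotone throughout. The ordered weighted average (OWA) utilities used by Lee are monotone [10, Lemma 1]. Those with all $k$ weights positive, such as additive utilities, are strictly monotone.

### 3.2 The voting rule and sincere equilibria

A *profile* $A$ consists of a ballot $A_i\subseteq C$ for each voter. The *score* $s(c,A)$ is the number of ballots containing $c$. The $k$ candidates with the highest scores are the *winners*, with ties broken by a fixed priority order $\triangleright$. The others are *losers*.

Fix numbers $\varepsilon(c)\in(0,1)$ such that $c\triangleright c'$ implies $\varepsilon(c)>\varepsilon(c')$, and define the *strength* of $c$ by
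$$t(c,A)=s(c,A)+\varepsilon(c).$$
The winners are then the $k$ strongest candidates. We omit $A$ when it is clear.

**Definition 2** *[Sincere-PNE].* A ballot is *sincere* if it is an initial segment of the voter's ranking, where $\emptyset$ and $C$ are allowed. A profile is a *sincere-PNE* if every ballot is sincere and is a best response among all subsets of $C$.

**Definition 3** *[Required ballot length].* $R^*(n,m,k)$ is the least $R$ such that every election with these parameters has a sincere-PNE in which all ballots have length at most $R$. It is $\infty$ if some such election has no sincere-PNE.

We use three elementary observations.

1. If a voter can obtain a committee $S$ by some ballot, she obtains it by the ballot $S$. So limiting deviations to length $R\ge k$ does not change what she can achieve.

2. Replacing a ballot $C$ by $\emptyset$ lowers all scores equally and preserves a sincere-PNE. So if a sincere-PNE exists, there is one with ballots of length at most $m-1$.

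3. Every election has a *dual* with $\ell$ seats, obtained by reversing all rankings and the priority order and giving a committee $S$ the utility $U_i(C\setminus S)$. Complement every ballot and replace $\varepsilon$ by $1-\varepsilon$. Then $t$ becomes $n+1-t$, and winners and losers are exchanged. This preserves sincerity, best responses and (strict) monotonicity.

### 3.3 Two tests for equilibrium

Call a sincere profile *decisive* if $t(w)>t(d)+1$ for every winner $w$ and loser $d$. Duality preserves decisive profiles. A voter may be able to change the outcome of such a profile, but not to her advantage.

**Lemma 1.** *Every decisive profile is a sincere-PNE.*

*Proof.* Suppose that voter $i$ changes the outcome from $W$ to $W'$. Take any $w\in W\setminus W'$ and $d\in W'\setminus W$. The difference $t(w)-t(d)$ has fallen by more than one, so $w\in A_i$ and $d\notin A_i$. By sincerity, $w\succ_i d$. Exchanging the members of $W'\setminus W$ for those of $W\setminus W'$ one at a time gives $U_i(W)\ge U_i(W')$. ∎

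The second test is a necessary condition. If a voter would like to exchange a winner for a loser who is close behind, a third candidate must stand in the way. The proof is in the appendix.

**Lemma 2.** *Let utilities be strictly monotone and let $A$ be a sincere-PNE. Let $d$ be a loser and $w$ a winner with $t(w)<t(d)+1$, and let $d\succ_i w$.*

*(i) If $w\in A_i$, then some loser outside $A_i$ is stronger than $d$.*

*(ii) If $d\notin A_i$, then some winner in $A_i$ is weaker than $w$.*

## 4. Existence of sincere equilibria

### 4.1 At least $m-1$ voters

Call a sincere profile *level* if any two strengths differ by less than one. The profile of empty ballots is level. A voter's *next candidate* is her favourite candidate outside her ballot.

The following lemma says that, with one exception, a level profile of short ballots can be extended to a decisive profile.

**Lemma 3.** *Let $n\ge m-1$ and let $B$ be a level profile with $|B_i|\le\ell$ for all $i$. At least one of the following holds.*

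*(i) There is a decisive profile $A$ with $|A_i|\le |B_i|+k$ for all $i$.*

*(ii) $n=m-1$, and the voters' next candidates at $B$ are exactly the $m-1$ candidates other than the strongest.*

*Proof.* We build a set $X$, starting from $\emptyset$. While $|X|<k$ we have $|B_i\cup X|\le m-1$, so each voter can point to her favourite candidate outside $B_i\cup X$. Call $c\notin X$ *eligible* if at least two voters point to it, or if one voter points to it and it is the strongest candidate outside $X$ at $B$. If there is an eligible candidate, add one to $X$ and repeat.

If the process stops with $|X|<k$, the voters point to distinct candidates outside $X$, and none points to the strongest candidate outside $X$. Hence $n\le m-|X|-1$. This forces $X=\emptyset$ and $n=m-1$, and (ii) holds.

Otherwise we reach $|X|=k$. Let $A_i$ be the longest initial segment of $\succ_i$ contained in $B_i\cup X$. Then $B_i\subseteq A_i$ and $|A_i|\le|B_i|+k$, and candidates outside $X$ keep their strengths. A voter who pointed to $c$ when it was added has $c\in A_i\setminus B_i$.

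Let $c\in X$ and $d\notin X$. According to the reason why $c$ was eligible, either
$$t(c,A)\ge t(c,B)+2>t(d,B)+1\qquad\text{or}\qquad t(c,A)\ge t(c,B)+1>t(d,B)+1 .$$
Since $t(d,B)=t(d,A)$, the profile $A$ elects $X$ and is decisive. ∎

In the exceptional case we can give one approval to the weakest candidate. This produces a new level profile, to which the lemma applies again. Repeated failure determines the rankings completely.

**Lemma 4.** *Let $n=m-1$ and label the candidates $c_0\triangleright c_1\triangleright\cdots\triangleright c_n$. If there is no decisive profile, the voters can be numbered so that*
$$\succ_j:\quad c_j,\ c_{j+1},\dots,c_n,\ c_0,\dots,c_{j-1}\qquad(1\le j\le n).\tag{1}$$

*Proof.* Indices of candidates are taken modulo $m$. Conclusion (ii) of Lemma 3 holds at every level profile with ballots of length at most $\ell$. Applying it to the empty profile, we can number the voters so that voter $j$ ranks $c_j$ first.

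Consider any such level profile whose order of strength, from strongest to weakest, is $c_{a+1},c_{a+2},\dots,c_a$. Exactly one voter has next candidate $c_a$. A *step* adds $c_a$ to her ballot. The new profile is level, with order of strength $c_a,c_{a+1},\dots,c_{a-1}$. The other voters' next candidates are unchanged, and are all the candidates except $c_a$ and $c_{a+1}$. If her ballot still has length at most $\ell$, conclusion (ii) therefore forces her new next candidate to be $c_{a+1}$.

Perform steps starting from the empty profile. We claim that for $0\le h\le\ell$, after $hn$ steps:

- every ballot has length $h$;
- voter $j$'s ranking begins $c_j,\dots,c_{j+h}$;
- the weakest candidate is $c_{n+h}$.

This holds for $h=0$. If it holds for some $h<\ell$, the next $n$ steps add $c_{n+h},c_{n-1+h},\dots,c_{1+h}$ to the ballots of voters $n,n-1,\dots,1$ respectively. All lengths remain at most $\ell$, so the preceding paragraph gives the claim for $h+1$.

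Thus the first $\ell$ adjacent pairs in each ranking have the form $(c_a,c_{a+1})$. The dual election has no decisive profile either. The same argument applied there shows that the last $k$ adjacent pairs in each original ranking also have this form. A ranking has only $k+\ell-1$ adjacent pairs, so (1) follows. ∎

The remaining election has an equilibrium in which each voter rejects her $k$ worst candidates. For $k=1$ this resembles voting by veto [11].

**Lemma 5.** *Let $n=m-1$, with priority $c_0\triangleright\cdots\triangleright c_n$ and rankings (1). The profile in which each voter approves her top $\ell$ candidates is a sincere-PNE.*

*Proof.* The candidates $c_0,\dots,c_{\ell-1}$ have score $\ell-1$ and the others have score $\ell$. Put $x_a=c_{\ell+a-1}$, with indices of $c$ taken modulo $m$. The order of strength is $x_1,\dots,x_m$, and the outcome is $W=\{x_1,\dots,x_k\}$. Consider a voter with ranking $x_j,\dots,x_m,x_1,\dots,x_{j-1}$.

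Suppose that $j>k$. She approves $x_j,\dots,x_m$ and does not approve the $k$ stronger candidates $x_{j-k},\dots,x_{j-1}$. So no deviation elects any of $x_j,\dots,x_m$. Among the remaining candidates, $W$ consists of her $k$ favourites.

Suppose that $j\le k$. She approves the $\ell$ candidates $x_j,\dots,x_{j+\ell-1}$ and none of $x_1,\dots,x_{j-1}$. After any deviation, each of $x_1,\dots,x_{j-1}$ is still stronger than those $\ell$ candidates and is therefore elected. The other seats of $W$ are held by her $k-j+1$ favourite candidates.

In both cases monotonicity shows that she cannot gain. ∎

### 4.2 Two voters

With two voters and one seat, the number of candidates does not matter. We let the voters make concessions until their ballots meet, as in fallback bargaining [2], but the current winner determines who concedes.

**Lemma 6.** *If $n=2$ and $k\in\{1,m-1\}$, a sincere-PNE exists.*

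*Proof.* By duality, assume $k=1$. Start with empty ballots. While the ballots are disjoint, choose a voter who does not approve the current winner and add her next candidate to her ballot. The process ends with exactly one candidate $w$ on both ballots, and $w$ wins.

Let $d\succ_i w$. Just before voter $i$ added $w$, the ballots were disjoint, and she approved $d$ but not the current winner $e$. Hence the other voter approved $e$, and $e\triangleright d$. In the final profile the other voter approves $e$ but not $d$, since $w$ is the only common candidate. Whatever voter $i$ submits, $e$ is stronger than $d$. ∎

**Theorem 1.** *Let utilities be monotone.*

*(i) If $n=1$ or $n\ge m$, there is a sincere-PNE with ballots of length at most $k$.*

*(ii) If $n=m-1$, or if $n=2$ and $k\in\{1,m-1\}$, there is a sincere-PNE with ballots of length at most $m-1$.*

*Proof.* A single voter approves her top $k$ candidates. For $n\ge m$, apply Lemma 3 to the empty profile and then use Lemma 1. Existence in (ii) follows from Lemmas 1, 4 and 5 when $n=m-1$, and from Lemma 6 in the other case. Observation 2 gives the bound on length. ∎

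## 5. Elections without a sincere equilibrium

Call a choice of rankings, priority order and committee size *unstable* if it has no sincere-PNE for any strictly monotone utilities. This property is preserved by duality. We first construct unstable elections with $m=n+2$ and then add candidates. Utilities are strictly monotone throughout this section.

### 5.1 Single-winner elections

With one seat, the conclusion of Lemma 2(ii) can never hold. A winner who is narrowly ahead of a widely preferred rival must therefore be protected by losers, and different voters need different losers to deter them.

**Lemma 7.** *Let $k=1$ and let $w$ win in a sincere-PNE.*

*(i) No candidate is preferred to $w$ by every voter.*

*(ii) Suppose that $d\triangleright w$ and that every voter except $v$ prefers $d$ to $w$. Then all voters approve $w$. Moreover, for each $i\ne v$ there is a candidate $e_i\triangleright d$ who is approved by exactly the voters other than $i$.*

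*Proof.* (i) Suppose that all voters prefer $d$ to $w$. Sincerity gives $s(d)\ge s(w)$. Hence the scores are equal, and each voter approves both candidates or neither. By Lemma 2(ii), all approve both. Lemma 2(i) now requires a candidate of score less than $n$ to be stronger than $d$, which is impossible.

(ii) We have $s(w)>s(d)$, and only $v$ can approve $w$ without $d$. So $v$ does this, every other voter approves both or neither, and $s(w)=s(d)+1$. As $d\triangleright w$, we get $t(w)<t(d)+1$. By Lemma 2(ii), every $i\ne v$ approves both, so $s(d)=n-1$. Lemma 2(i) gives $e_i\notin A_i$ stronger than $d$. This requires $s(e_i)=n-1$ and $e_i\triangleright d$. ∎

**Proposition 1.** *Let $n\ge3$ and $k=1$. The election with priority $c_0\triangleright\cdots\triangleright c_n\triangleright y$ and the following rankings is unstable:*
$$
\begin{aligned}
\succ_1:&\quad c_1,\dots,c_{n-1},\ y,\ c_n,\ c_0\\
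\succ_j:&\quad c_j,\dots,c_n,\ y,\ c_0,\dots,c_{j-1}\qquad(2\le j\le n-1)\\
\succ_n:&\quad c_n,\ c_0,\ y,\ c_1,\dots,c_{n-1}.
\end{aligned}
$$

*Proof.* Suppose that $w$ wins in a sincere-PNE. All voters prefer $c_n$ to $c_0$, so $w\ne c_0$. If $w=c_j$ with $1\le j\le n-1$, apply Lemma 7(ii) with $d=c_{j-1}$ and $v=j$. It gives $n-1$ distinct candidates of higher priority than $c_{j-1}$, but there are only $j-1$.

So $w\in\{c_n,y\}$. Apply Lemma 7(ii) with $d=c_{n-1}$ and $v=n$. All voters approve $w$, and
$$\{e_1,\dots,e_{n-1}\}=\{c_0,\dots,c_{n-2}\}.$$
Voter 1 approves $c_1,\dots,c_{n-1}$ by sincerity, so $e_1=c_0$. Hence voters $2,\dots,n$ approve $c_0$. Since $n\ge3$, the candidate $c_1$ is one of $e_1,\dots,e_{n-1}$, so voter $n$ approves $c_1$.

If $w=y$, voter $n$ deviates to $\{c_0\}$. Then $c_0$ has score $n-1$ and no candidate has more. So $c_0$ wins, which she prefers.

If $w=c_n$, sincerity forces every voter to approve $y$. Voter 1 deviates to $\{y\}$ and makes $y$ the only candidate of score $n$. She prefers this outcome. ∎

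### 5.2 Multi-winner elections

For larger committees we place the candidates on a directed circle. We write $c^+$ for the successor of $c$, and use interval notation such as $(a,b]$ for arcs in the direction of the circle.

**Definition 4** *[Circular election].* An election is *circular* if its voters can be identified with a set $V\subseteq C$ such that:

- voter $v$ has the ranking $v,v^+,v^{++},\dots$;
- $c\triangleright c^+$ whenever $c^+\in V$;
- no two consecutive candidates lie outside $V$.

Given a sincere profile, an *entry* is a pair $(d,w)$ in which $d$ is a loser and $w=d^+$ is a winner. Every voter other than $w$ prefers $d$ to $w$. If $w\notin V$, this forces $s(w)=s(d)$. If $w\in V$, then $d\triangleright w$, which forces $s(w)=s(d)+1$. Consequently:

> **(E)** At an entry $(d,w)$ we have $t(w)<t(d)+1$. Every voter other than $w$ approves both candidates or neither. If $w\in V$, voter $w$ approves $w$ but not $d$.

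The next lemma shows that in equilibrium the strongest loser and the weakest winner can occur only where the circle lacks a voter.

**Lemma 8.** *Consider a sincere profile of a circular election for which the conclusions of Lemma 2 hold. Let $e$ be the strongest loser and $f$ the weakest winner. Let $w'$ be the first winner after $e$, and $d'$ the last loser before $f$. Then $t(f)<t(e)+1$, and:*

*(i) $e\notin V$, the predecessor of $e$ is a winner, and $s(w')=|V\cap(e,w']|$;*

*(ii) $f^+\notin V$, the candidate $f^+$ is a loser, and $s(d')=|V\cap(f,d']|$.*

*Proof.* Let $(d,w')$ and $(d',w)$ be the entries containing $w'$ and $d'$. By (E),
$$t(f)\le t(w')<t(d)+1\le t(e)+1,\qquad t(f)\le t(w)<t(d')+1 .$$

(i) The voters outside $(e,w']$ prefer $e$ to $w'$. No loser is stronger than $e$, so by Lemma 2(i) none of them approves $w'$.

Now let $v$ be a voter in the maximal run of consecutive losers ending at $d$. She prefers $d$ to $w'$, and $w'$ is her favourite winner. If she did not approve $w'$, she would approve no winner and, by (E), would not approve $d$. This contradicts Lemma 2(ii). So she approves $w'$.

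It follows that the run contains no voter at or before $e$. Thus $e\notin V$. The predecessor of $e$ lies in $V$, so it is outside the run and is a winner. Finally, all voters in $(e,w']$ approve $w'$, where (E) covers voter $w'$ if there is one. This gives the score.

(ii) The voters in $(f,d']$ prefer $d'$ to $f$. No winner is weaker than $f$, so by Lemma 2(ii) all of them approve $d'$.

Let $g$ be the first loser after $f$. We claim that no voter $v\in[w,g]$ approves $d'$. For $v=w$ this is part of (E). Any other such voter prefers $d'$ to $w$ and ranks only winners below $w$. If she approved $d'$, then by (E) she would approve $w$, and hence every loser. This contradicts Lemma 2(i).

The arc $(f,g]$ lies in both $(f,d']$ and $[w,g]$, so it contains no voter. Hence $g=f^+\notin V$. The circle is the disjoint union of $[w,f]$ and $(f,d']$, which gives the score. ∎

When only two candidates lie outside $V$, few possibilities remain. We choose the priority order to exclude all of them.

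**Proposition 2.** *Let $2\le k\le n$. Place $n+2$ candidates on the circle in the order $c_0,c_1,\dots,c_{n-1},y,z$, let $V=C\setminus\{c_0,y\}$, and take the priority*
$$c_0\triangleright\cdots\triangleright c_{n-k}\triangleright y\triangleright z\triangleright c_{n-k+1}\triangleright\cdots\triangleright c_{n-1}.$$
*The resulting circular election with $k$ seats is unstable.*

*Proof.* The conditions of Definition 4 hold. In addition $c_0\triangleright z$ and $y\triangleright c_{n-1}$, that is,
$$c^+\triangleright c\quad\text{whenever } c^+\notin V.\tag{2}$$
Suppose that there is a sincere-PNE. Define $e,f,w',d'$ as in Lemma 8, and let $w$ be the successor of $d'$. Both $e$ and $f^+$ belong to $\{c_0,y\}$.

*Case 1: $e\ne f^+$.* Then $c_0$ and $y$ are losers, and their predecessors $z$ and $c_{n-1}$ are winners.

If $e=y$, then $f=w'=z$ and $d'=y$. Lemma 8 gives $s(z)=1$ and $s(y)=n-1\ge1$. Since $y\triangleright z$, the loser $y$ is stronger than the winner $z$, a contradiction.

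If $e=c_0$, then $f=c_{n-1}$. Write $w'=c_a$ and $w=c_b$, where $1\le a\le b\le n-1$. Lemma 8 gives
$$s(c_a)=a,\qquad s(c_{b-1})=|\{z,c_1,\dots,c_{b-1}\}|=b .$$
The loser $c_{b-1}$ is stronger than the winner $c_a$, by score if $b>a$ and by priority if $b=a$. This is again a contradiction.

*Case 2: $e=f^+$ and $w'\ne w$.* Then $w'$ lies strictly between $e$ and $d'$, and Lemma 8 gives
$$s(d')=s(w')+|V\cap(w',d']|.$$
As $w'$ wins and $d'$ loses, the last term is zero. Hence the scores are equal, $d'$ is the successor of $w'$, and $d'\notin V$. By (2), $d'\triangleright w'$, a contradiction.

*Case 3: $e=f^+$ and $w'=w$.* The winners are the $k$ consecutive candidates in $[w,f]$. By (2) we have $e\triangleright f$, so $s(e)<s(f)$. Together with (E), this gives
$$s(d')\le s(e)<s(f)\le s(w)\le s(d')+1 .$$
Thus $s(d')=s(e)$ and $s(f)=s(w)=s(d')+1$. In particular $w\in V$. By the choice of $e$ and $f$, neither $d'\triangleright e$ nor $f\triangleright w$ can hold.

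If $e=y$, then $w=c_{n-k}$. Since $w\in V$ we have $k<n$, and so $d'=c_{n-k-1}\triangleright y=e$.

If $e=c_0$, then $f=z$. Since $w\in V$ we have $w\ne y$, and so $k\ge3$. Then $f=z\triangleright c_{n-k+2}=w$.

Both alternatives are contradictions. ∎

**Example 1.** The smallest case has two voters, two seats and priority $c_0\triangleright y\triangleright z\triangleright c_1$. The rankings are
$$c_1,\ y,\ z,\ c_0\qquad\text{and}\qquad z,\ c_0,\ c_1,\ y .$$
With strictly monotone utilities, one of the voters can gain at every pair of sincere ballots.

### 5.3 Adding candidates

Candidates on whom everyone agrees do not restore an equilibrium. The proof is in the appendix.

**Lemma 9.** *An unstable election remains unstable after either of the following operations, wherever the new candidate is placed in the priority order:*

*(i) adding a candidate whom every voter ranks first, together with one more seat;*

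*(ii) adding a candidate whom every voter ranks last.*

**Theorem 2.** *Let $2\le n\le m-2$ and $1\le k\le m-1$. If $n=2$, assume also that $2\le k\le m-2$. Then there are rankings and a priority order for which no sincere-PNE exists under any strictly monotone utilities.*

*Proof.* Since $k+\ell\ge n+2$, we can choose $1\le k'\le k$ and $1\le\ell'\le\ell$ with $k'+\ell'=n+2$. If $n=2$, choose $k'=\ell'=2$.

There is an unstable election with $n$ voters, $n+2$ candidates and $k'$ seats. It is given by Proposition 1 if $k'=1$, by its dual if $\ell'=1$, and by Proposition 2 otherwise. Now apply operation (i) of Lemma 9 a total of $k-k'$ times, and operation (ii) a total of $\ell-\ell'$ times. ∎

## 6. Ballot-length restrictions and lazy voting

### 6.1 The required ballot length

We now show that the lengths in Theorem 1 are optimal. The main case is $n=m-1$. There we take the rankings (1) and exchange the last two candidates of one voter. A sincere ballot can express this change only if it has length $m-1$.

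**Proposition 3.** *In each of the following cases there are rankings and a priority order such that, for all strictly monotone utilities, every sincere-PNE contains a ballot of at least the stated length:*

*(i) length $k$, for any $n$, $m$ and $k$;*

*(ii) length $m-1$, if $n=m-1\ge2$;*

*(iii) length $m-1$, if $n=2$, $m\ge3$ and $k=1$.*

*Proof.* (i) Let every ranking be the reverse of the priority order. If all ballots are sincere and shorter than $k$, fewer than $k$ candidates have positive score. The weakest winner $f$ and any loser $e$ then have score zero. So $f\triangleright e$, and every voter prefers $e$ to $f$. This contradicts Lemma 2(ii).

(ii) Take the priority $c_0\triangleright\cdots\triangleright c_n$. The rankings (1) form a circular election with $V=C\setminus\{c_0\}$. Replace the ranking of voter 1 by
$$c_1,\dots,c_{n-1},\ c_0,\ c_n .$$
Suppose that the modified election has a sincere-PNE with all ballots of length at most $m-2$. Voter 1 approves neither $c_0$ nor $c_n$. The profile is therefore also sincere for (1), and (E) holds.

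We first show that $(c_n,c_0)$ is not an entry. Suppose it is. The strongest loser is then some $c_j$ with $j\ge1$. Let $(d,w')$ be the entry at the end of its run of losers.

Unless $j=1$ and $w'=c_0$, voter $j$ prefers both $c_j$ and $d$ to $w'$, and $w'$ is her favourite winner. We have $t(w')<t(d)+1\le t(c_j)+1$. By Lemma 2(i), applied to $c_j$ and $w'$, she does not approve $w'$. She thus approves no winner and, by (E), does not approve $d$. This contradicts Lemma 2(ii).

If $j=1$ and $w'=c_0$, then $c_0$ is the only winner. Voter 2 approves $c_n$ by Lemma 2(ii), and hence $c_0$ by (E). But $c_0$ is in position $m-1$ of her ranking, so her ballot is too long.

So $(c_n,c_0)$ is not an entry. Whenever (1) ranks a loser above a winner, the modified rankings therefore do so too. The conclusions of Lemma 2 thus hold with respect to (1). By Lemma 8, $c_0$ is the strongest loser, $c_n$ is the weakest winner, and $t(c_n)<t(c_0)+1$. Voter 1 actually prefers $c_0$ to $c_n$ and does not approve $c_0$. This contradicts Lemma 2(ii).

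(iii) Take the priority $c_0\triangleright\cdots\triangleright c_{m-1}$ and the rankings
$$\succ_1:\ c_1,\dots,c_{m-1},\ c_0,\qquad\qquad \succ_2:\ c_{m-1},\ c_0,\dots,c_{m-2}.$$
By Lemma 7(i), $c_0$ does not win. Nor does any $c_j$ with $1\le j\le m-2$, since Lemma 7(ii) with $d=c_0$ would require a candidate of higher priority than $c_0$. So $c_{m-1}$ wins. Lemma 7(ii) with $d=c_1$ shows that voter 1 approves $c_{m-1}$, and hence at least $m-1$ candidates. ∎

Combining the bounds gives our main result.

**Theorem 3.** *Consider approval voting with lexicographic tie-breaking, strict rankings and monotone utilities. For all $n\ge1$ and $1\le k\le m-1$,*
$$
R^*(n,m,k)=
\begin{cases}
k & \text{if } n=1 \text{ or } n\ge m,\\
m-1 & \text{if } 2\le n=m-1,\\
m-1 & \text{if } n=2<m \text{ and } k\in\{1,m-1\},\\
\infty & \text{otherwise.}
\end{cases}
$$
*The values are the same if utilities are required to be OWA, or additive.*

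*Proof.* Theorem 1 gives the upper bounds. Proposition 3 gives the finite lower bounds, with part (i) covering $n=2$ and $k=m-1$. The remaining parameters are exactly those of Theorem 2. The lower bounds hold for all strictly monotone utilities, and so for additive ones. ∎

**Corollary 1.** *For $n\ge3$ and any $1\le k\le m-1$, every election with monotone utilities has a sincere-PNE if and only if $n\ge m-1$.*

Sincerity is essential here. For $n\ge3$ an ordinary pure Nash equilibrium always exists, since no voter can change the outcome when all approve the same $k$ candidates.

### 6.2 Lazy versus truth-biased voting

Following [10], a *lazy-PNE* is a profile in which every ballot is a best response of minimum length. When $n>m$, a sincere-PNE always exists while a lazy-PNE need not. With more candidates the opposite can happen.

The idea is to make each voter the sole supporter of a candidate she values. A voter who tries to unseat someone else's candidate then unseats her own first. Sincere voters cannot in general divide their support in this way.

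**Theorem 4.** *Let $n\ge3$, $k\ge n$ and $m\ge k+n+1$. There are rankings and a priority order such that, for all strictly monotone utilities, a lazy-PNE exists but no sincere-PNE exists.*

*Proof.* Start with the election of Proposition 1. Add a set $F$ of $k-1$ candidates by operation (i) of Lemma 9, and $m-k-n-1$ candidates by operation (ii). Give all new candidates lower priority than all old ones. The resulting election is unstable.

Let $A_1=\{c_1\}$, and partition $F$ into non-empty ballots $A_2,\dots,A_n$. The outcome is $W=F\cup\{c_1\}$, which is voter 1's unique best committee.

Suppose that a voter $i\ge2$ deviates so that $c_1$ loses. The members of $A_i$ have score at most one and lower priority than $c_1$, so they lose too. At least two candidates outside $W$ must then be stronger than $c_1$. Each has score at most one, and only $c_0$ has higher priority than $c_1$. This is impossible.

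So every committee that voter $i$ can obtain contains $c_1$, and $W$ is her unique best such committee. Hence every $A_i$ is a best response, and every best response elects $W$.

Finally, if any voter omits a member of her ballot $A_i$, that candidate has score zero and is weaker than $c_0\notin W$. The outcome is then not $W$. So every best response contains $A_i$, and the profile is a lazy-PNE. ∎

## 7. Conclusion

We determined when approval voting with lexicographic tie-breaking is guaranteed to have a sincere pure equilibrium, and the ballot length that this guarantee requires. For three or more voters, Lee's condition $n>m$ improves to $n\ge m-1$ and no further, whatever the committee size. A limit of $k$ approvals is compatible with the guarantee down to $n=m$. At $n=m-1$, no limit below $m-1$ is.

With fewer voters, truth-biased voting can fail to have an equilibrium even where lazy voting has one. Our existence results allow empty ballots, as Lee's model does, and our constructions use a fixed priority order. We leave open the corresponding thresholds for undominated ballots and for random tie-breaking.

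## Appendix

*Proof of Lemma 2.* Let $W$ be the outcome and let $S=(W\setminus\{w\})\cup\{d\}$. Voter $i$ strictly prefers $S$ to $W$. We show that if either conclusion fails, she elects $S$ by submitting the ballot $S$. Below, $t$ denotes strength before the deviation.

(i) By sincerity $d\in A_i$. No member of $S$ loses strength, so each ends with strength at least $t(d)$. A candidate outside $S$ whom she previously approved ends with strength at most $t(w)-1<t(d)$. Any other candidate outside $S$ is a loser outside $A_i$. Its strength is unchanged and, if the conclusion fails, is less than $t(d)$. So $S$ is elected.

(ii) By sincerity $w\notin A_i$. No candidate outside $S$ gains strength, so each ends with strength at most $t(w)$. A member of $S$ whom she did not previously approve ends with strength at least $t(d)+1>t(w)$. Any other member of $S$ is a winner in $A_i$. Its strength is unchanged and, if the conclusion fails, exceeds $t(w)$. So $S$ is elected. ∎

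*Proof of Lemma 9.* The two operations are dual, so it suffices to treat (i). Let $q$ be the new candidate. Suppose that the enlarged election has a sincere-PNE $A$, with outcome $W$, for some strictly monotone utilities $U_i$. Every non-empty ballot contains $q$.

Suppose that $q$ loses. Any winner $w$ has $s(w)\ge s(q)$. So $w$ also lies on every non-empty ballot, the two scores are equal, and $t(w)<t(q)+1$. Take any voter $i$. If $A_i$ is empty, Lemma 2(ii) fails for $q$ and $w$. Otherwise $w\in A_i$, and every candidate outside $A_i$ has a lower score than $q$, so Lemma 2(i) fails. Hence $q\in W$.

Delete $q$ from all ballots. This gives a sincere profile of the original election with outcome $W\setminus\{q\}$. The utilities $U_i'(S)=U_i(S\cup\{q\})$ are strictly monotone. By instability and Observation 1, some voter $i$ can submit a ballot $S$ that elects $S$ and satisfies $U_i(S\cup\{q\})>U_i(W)$.

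Let her submit $S\cup\{q\}$ in the enlarged election. The members of $S$ are stronger than all other old candidates, as before. The candidate $q$ has a strictly higher score than every old candidate outside $S$. So $S\cup\{q\}$ is elected, contradicting equilibrium. ∎
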